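# A Counting Proof of the Throughput Equation in the Decoupled Model of Buffered 1-Persistent CSMA with Exponential Backoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof of the throughput theorem of Wong, Yin and Lee for buffered 1-persistent CSMA with *K*-Exponential Backoff. The setting is theirs: Poisson attempts on the channel, independent input buffers in equilibrium, and a large population. The original proof finds the stationary distributions of two Markov chains. We replace both calculations by the means of three geometric random variables. The argument covers every retransmission factor and every cut-off phase, finite or infinite, for which the model is in equilibrium. It works with the original large-population approximation, and also with a true limit in which the other parameters are held fixed.

**Keywords:** 1-persistent CSMA, Exponential Backoff, throughput, flow conservation.

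## 1 Introduction

In Carrier Sense Multiple Access (CSMA), a node listens to a shared channel before using it. Under the 1-persistent rule (1P-CSMA), a node that is due to send and finds the channel busy transmits as soon as the channel is released. Collisions are resolved by backoff. With *K*-Exponential Backoff, a Head-Of-Line (HOL) packet that has collided $j$ times is scheduled with probability $q^{\min(j,K)}$, where $0<q<1$ is the retransmission factor and $1\le K\le\infty$ is the cut-off phase.

Kleinrock and Tobagi [2] obtained the throughput of a slotted 1P-CSMA channel with Poisson attempts by a renewal argument; a textbook account is [3]. Sohraby, Molle and Venetsanopoulos [4] treated persistent CSMA through a Markov chain of the channel. These derivations contain no buffers and no backoff rule.

Wong, Yin and Lee [1, Theorem 1] showed that the same equation governs a large network of independent buffers with *K*-Exponential Backoff. Their proof solves a four-state chain for the channel and a chain with $4(K+1)$ states for the HOL packet. It then computes a normalizing constant and the offered load, and sums over the backoff phases. Only at that last step do $q$ and $K$ cancel. The corresponding theorems for Aloha [5] and non-persistent CSMA [6] also rely on the stationary distribution of the HOL packet.

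The work closest to ours in method is that of Kumar, Altman, Miorandi and Goyal [7], who replaced the backoff chain of saturated 802.11 networks by a renewal-reward ratio. Cano and Malone [8] use such ratios for unsaturated nodes. The numerator is the mean number of attempts per packet. The denominator is a mean cycle length, which still has to be calculated from the backoff rule.

The aim of this paper is to prove the theorem of [1] with no stationary distribution, no sum over phases and no formula for the service time. The reason these can be dropped is that a stable buffer serves packets at a known rate, its input rate $\lambda$. If a transmission succeeds with probability $p$, the node therefore transmits at rate $\lambda/p$, however long it backs off. For the channel, a cancellation gives $p=(I+1)/(I+B)$, where $I$ and $B$ are the mean idle and busy periods.

The ingredients are classical. The means $I$ and $B$, and the view of throughput as attempt rate times success probability, belong to the standard analysis [2], [3]. Our conservation step is a form of Little's law [9]. The contribution is to show that these suffice for the buffered theorem. The only outside result that its proof uses is the strong law of large numbers.

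As in [1], Poisson attempts and independence of the nodes are assumptions of the model, and we do not derive them from the interacting protocol. Approximations of this kind can fail, as Combes, Mathieu and Bonald [10] report for slotted Aloha with exponential backoff.

Section 2 treats the channel. Section 3 describes the input buffer and proves the theorem. Section 4 relates stability to the offered load and to the moments of the service time, and Section 5 concludes.

## 2 Renewal Cycle of Slotted 1P-CSMA

A packet takes one slot to transmit, and a mini-slot has length $a>0$. The channel passes through idle mini-slots, of length $a$, and transmission periods, of length $1+a$. Attempts are scheduled by a Poisson stream of rate $G>0$. When an idle mini-slot or a transmission period ends, the attempts scheduled during it are sent together in a new transmission period. If there are none, an idle mini-slot follows. In the two cases, this happens with probability

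$$p_1=e^{-aG}\qquad\text{and}\qquad p_2=e^{-(1+a)G}. \tag{1}$$

These are also the success probabilities of an attempt scheduled on an idle channel (Type I) and on a busy channel (Type II). If $\alpha$ is the long-run fraction of idle time, the probability of successful transmission is defined by

$$p=\alpha p_1+(1-\alpha)p_2. \tag{2}$$

Runs of idle mini-slots alternate with runs of transmission periods. An idle mini-slot ends its run with probability $1-p_1$, and a transmission period does so with probability $p_2$. The runs are therefore independent and geometric, with mean durations

$$I=\frac{a}{1-p_1},\qquad B=\frac{1+a}{p_2},$$

and the strong law gives $\alpha=I/(I+B)$. Since $Ip_1=I-a$ and $Bp_2=1+a$,

$$p=\frac{Ip_1+Bp_2}{I+B}=\frac{I+1}{I+B}=\frac{p_2(1+a-p_1)}{(1+a)(1-p_1)+ap_2}. \tag{3}$$

## 3 Queuing Model of Input Buffer

We first state the model of [1]. Each of $n$ nodes has an unlimited buffer with Bernoulli arrivals at rate $\lambda>0$ per slot. The aggregate input rate is $\hat\lambda=n\lambda$, and $\hat\lambda_{out}$ is the aggregate departure rate. An HOL packet starts in phase 0 and repeats the following *round* until it leaves. In phase $i$:

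1. It senses the channel for one mini-slot. This mini-slot is *scheduled* with probability $q^i$. Independently, the channel is found idle with probability $\alpha$.
2. If the channel was found busy, the packet waits for one slot.
3. If the mini-slot was scheduled, the packet transmits for one slot. It succeeds with probability $p_1$ if the channel was found idle, and $p_2$ otherwise. After a success it leaves, and after a collision it enters phase $\min(i+1,K)$.

Every round uses fresh random choices. This is the chain of [1, Fig. 4], with the scheduling decision drawn at the start of the round. Let $X$ be the service time of a packet and $\rho=\lambda E[X]$ the offered load. A buffer is *stable* if its backlog at time $t$ is $o(t)$ almost surely.

Let $x$ be the long-run fraction of time that a node spends in scheduled mini-slots, and $b$ the fraction that it spends waiting or transmitting. The nodes are taken to be independent, with these fractions as state probabilities. Given that each of the other $n-1$ nodes is empty or sensing, the probability that none is scheduled is

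$$P_n=\frac{(1-b-x)^{n-1}}{(1-b)^{n-1}}. \tag{4}$$

This is the probability of Type I success as seen by a node [1, (15)–(17)]. The network is *in equilibrium* if the buffers are stable and $p_1$ equals the large-population value of $P_n$. That value may be taken in either of two senses:

- **(a)** As in [1], each power $z^{n-1}$ in (4) is replaced by $e^{-n(1-z)}$. Any $n$ and any stable load are allowed.
- **(b)** One takes the limit of (4) as $n\to\infty$ with $a,G,q,K,\hat\lambda$ fixed, the buffers being stable for all large $n$.

**Theorem 1** (Wong, Yin and Lee). *Let $0<q<1$ and $1\le K\le\infty$. If the above model is in equilibrium, in sense (a) or (b), then*

$$\hat\lambda_{out}=\hat\lambda=\frac{-\ln p_1}{a}\cdot p=\frac{Ge^{-(1+a)G}\left(1+a-e^{-aG}\right)}{(1+a)\left(1-e^{-aG}\right)+ae^{-(1+a)G}}. \tag{5}$$

Proof: Let $D(t)$ count the departures from one buffer up to time $t$. Stability gives $D(t)/t\to\lambda$, so $\hat\lambda_{out}=\hat\lambda$.

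The time that the node has spent on any part of the service by time $t$ lies between the totals for its first $D(t)$ and its first $D(t)+1$ packets. The services are independent and identically distributed, so the strong law gives

$$\text{fraction of time}=\lambda\times\text{mean time per packet}. \tag{6}$$

Applied to the whole service, this shows that $b+x\le\rho\le1$. In particular, $E[X]$ is finite.

Scheduling is independent of the sensed channel state. By (2), every transmission therefore succeeds with probability $p$, whatever the phase and the past. A packet thus makes a geometric number of transmissions, with mean $1/p$. Each transmission corresponds to exactly one scheduled mini-slot, of length $a$. Hence (6) yields

$$x=\frac{a\lambda}{p},\qquad\text{that is,}\qquad nx=\frac{a\hat\lambda}{p}. \tag{7}$$

In sense (a), the value of (4) is $e^{-n(b+x)}/e^{-nb}=e^{-a\hat\lambda/p}$. In sense (b), $p$ and $E[X]$ do not depend on $n$, so $b\le\hat\lambda E[X]/n\to0$ and

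$$P_n=\left(1-\frac{a\hat\lambda}{np(1-b)}\right)^{n-1}\longrightarrow e^{-a\hat\lambda/p}.$$

In both cases $p_1=e^{-a\hat\lambda/p}$, which is the second equality of (5). The third follows from (1) and (3). □

The backoff rule entered only through the fact that $q^i>0$, so that a packet eventually transmits in each phase that it reaches. The theorem therefore holds for any sequence of scheduling probabilities in $(0,1]$. The proof also gives a converse: if the buffers are stable and $\hat\lambda=Gp$, the model is in equilibrium.

## 4 Stable Conditions

The proof of Theorem 1 is complete and uses nothing from this section. Here we check that our notion of stability agrees with the load condition of [1], and we recover the two moment conditions found there.

### 4.1 Stable Throughput Condition

A buffer is stable if and only if $\rho\le1$. Necessity was shown after (6). For sufficiency, let $A(s)$ count the arrivals up to time $s$, and let $N(u)$ count the services completed in the first $u$ units of working time. By the strong law, $A(s)=\lambda s+o(t)$ and $N(u)=u/E[X]+o(t)$, uniformly for $s,u\le t$. If the node is working at time $t$ and its current spell of work began at time $s$, its backlog is therefore

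$$\left(\lambda-1/E[X]\right)(t-s)+o(t).$$

The first term is non-positive when $\rho\le1$, so the backlog is $o(t)$.

To find $E[X]$, write $X=\sum_{j\ge0}Y_j$, where $Y_j$ is the total length of the rounds that a packet begins with exactly $j$ earlier collisions. This stage is reached with probability $(1-p)^j$. It then has a geometric number $R_j$ of rounds, with mean $q^{-\min(j,K)}$. Sensing and waiting take $1+a-\alpha$ per round on average, independently of scheduling, and the transmissions of a packet take $1/p$ on average. Thus

$$E[X]=\frac1p+(1+a-\alpha)R,\qquad\text{where}\quad R=\sum_{j\ge0}\frac{(1-p)^j}{q^{\min(j,K)}}. \tag{8}$$

The sum is finite exactly when $K<\infty$ or $q>1-p$. Consequently, the equilibria in sense (b) are precisely the roots $G$ of $\hat\lambda=Gp$ for which one of these two conditions holds.

We can also say when the replacement (a) is accurate. Suppose that the buffers are stable and that $p_1=P_n$ holds exactly for some $n\ge2$. Then (4) and (7) give

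$$\hat\lambda=(1-b)\,p\,\frac na\left(1-e^{-aG/(n-1)}\right). \tag{9}$$

By (6), $b=\lambda\left(1/p+(1-\alpha)R\right)$, so (8) implies

$$\frac{1-\alpha}{1+a-\alpha}\,\rho\le b\le\rho.$$

Along any sequence of such exact solutions with $n\to\infty$ and $a,G$ fixed, it follows that $\hat\lambda\to Gp$ if and only if $\rho\to0$. At loads bounded away from zero, (a) is thus a modeling convention, both here and in [1].

### 4.2 Bounded Delay Condition of Exponential Backoff

The bounded delay condition of [1] asks for $E[X^2]<\infty$. Let $K=\infty$ and put $r=(1-p)/q^2$. Given that stage $j$ is reached, we have $aR_j\le Y_j\le(a+2)R_j$ and $q^{-2j}\le E[R_j^2]\le2q^{-2j}$. Hence

$$a^2r^j\le E[Y_j^2]\le2(a+2)^2r^j.$$

Non-negativity of the $Y_j$ and Minkowski's inequality give

$$\sum_{j\ge0}E[Y_j^2]\le E[X^2]\le\Big(\sum_{j\ge0}E[Y_j^2]^{1/2}\Big)^2.$$

Both series converge exactly when $r<1$. Therefore

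$$E[X^2]<\infty\iff q>\sqrt{1-p}, \tag{10}$$

which recovers [1, (33)] without generating functions. The intervals of $q$ plotted in [1] depend in addition on a separate relation between $q$ and $G$ [1, (23)]. That relation plays no part in Theorem 1, and we do not examine it.

## 5 Conclusion

In the decoupled large-population model of buffered 1P-CSMA, the equilibrium throughput equation follows from two identities: $p=(I+1)/(I+B)$ for the channel and $x=a\lambda/p$ for a stable buffer. Neither requires a Markov chain to be solved. For a given $p$, backoff determines how long a packet waits between transmissions and has no effect on how many it needs. This explains why $q$ and $K$ appear in the stability and delay conditions and are absent from the throughput equation.
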